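# Credible confidence bands under shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence set under shape restrictions should cover the truth, become narrow when the restrictions are informative, and remain believable after the data are seen. We show that the third requirement, formalized as bet-proofness, can fail for the sets of Freyberger and Reeves (2018), but that it is compatible with the other two. In every dominated model, a nested family of confidence sets with integrable tails has a data dependent member that contains the original $1-\alpha$ set and is $1-\alpha$ credible under a proper prior. We bound the expected enlargement at every parameter value. For a 95% sup-t or multiscale band in a normal model with known variance, the critical value rises by less than 0.42 on average, for any dimension and any restriction. Under continuity and local compactness conditions, which hold for every closed convex restriction on a normal mean, there is also a prior whose credible set needs no enlargement. Its coverage is at least $1-\alpha-\eta$ at every parameter value, for any given $\eta\in(0,\alpha]$, and its size is again controlled. In monotone regression with normal errors, both constructions give credible bands that adapt to every monotone function up to a logarithmic factor. The results establish the existence of the priors and do not give them in closed form.

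Keywords: Shape restrictions, bet-proofness, credible sets, matching priors, uniform confidence bands.

## 1 Introduction

Monotonicity, convexity, and similar restrictions can shorten confidence bands considerably. They can also shorten them for the wrong reason. If a band collects all functions that satisfy the restrictions and fit the data, then it is narrowest when the data nearly contradict the restrictions, and it may be empty. Its coverage over repeated samples is correct, but a reader can recognize samples in which it should not be trusted.

Freyberger and Reeves (2018), henceforth FR, raise this objection to the adaptive bands of Dümbgen (1998, 2003). They make it precise with a criterion of Müller and Norets (2016a): nobody should be able to profit, at every parameter value, by betting against the set at its stated odds. FR then construct uniformly valid bands that are never empty. They do not claim that their bands meet the criterion, and they leave a formal analysis of the width open. This leaves the question of whether validity, believability, and the full width gains from shape restrictions can be had together.

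In this paper we show that they can. The answer does not depend on the type of restriction or on the model, and it comes in two forms.

Theorem 1 applies to any dominated model and any nested family of sets $CI_t$, $t\ge0$. It gives a proper prior and an index $t(Y)\geq 0$ such that $CI_{t(Y)}$ has posterior probability at least $1-\alpha$, and hence is bet-proof, and
$$
E_\theta\, t(Y)\le \frac1\alpha\int_0^\infty P_\theta(\theta\notin CI_t)\,dt+\varepsilon\qquad\text{for every }\theta ,
$$
provided the integral is finite. Here $\varepsilon>0$ is arbitrary, and the parameter space needs no topology. Because the bound holds at each $\theta$, the new set keeps the gains that the original family achieves at particular parameter values. The factor $1/\alpha$ cannot be reduced below $(1-\alpha)/\alpha$ when $\alpha<1/2$.

Theorem 2 shows that, in continuous models with a connected and locally compact parameter space, the credible set alone can do the job. For a suitable prior it has coverage at least $1-\alpha-\eta$ at every parameter value. With probability at least $1-\eta$, again at every parameter value, it lies inside the frequentist set of level $1-\eta^2/4$ based on the same statistic. No inflation factor is used and no parameter values are excluded. A version holds for ordinary equal-tailed posterior intervals.

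In monotone regression with normal errors we obtain credible bands whose width is of order $n^{-1/2}$ at constant functions and of order $(\log n/n)^{s/(2s+1)}$ at Hölder functions of unknown smoothness $s\le 1$, away from the endpoints. At every monotone function and design point, the expected width is within a factor of order $\sqrt{\log n}$ of the best possible. In the nonparametric instrumental variables (NPIV) model with a dominated class of distributions, the sets of FR become exactly bet-proof when they are computed at a suitable data dependent level.

We now turn to earlier work. Betting criteria go back to Buehler (1959), and Robinson (1979) relates them to admissibility. Müller and Norets (2016a) characterize bet-proof sets through credible sets and compute short enlargements numerically in examples. Müller and Norets (2016b) use a fixed point argument to find priors whose credible sets have frequentist coverage when the parameter space is finite. Duanmu, Roy, and Smith (2023) extend this existence result to compact spaces. To our knowledge, none of these papers bounds the size of the resulting set at each parameter value. Such a bound is essential under shape restrictions, where the purpose of the exercise is to be narrow at particular functions.

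In nonparametric Bayesian inference, credible sets can have coverage near zero (Cox 1993, Freedman 1999). Positive results typically inflate the credible set (Szabó, van der Vaart, and van Zanten 2015, Kleijn 2021) or are asymptotic results for particular priors under smoothness or self-similarity conditions (Castillo and Nickl 2014, Ray 2017). Chakraborty and Ghosal (2021) derive the limiting coverage of pointwise projection-posterior intervals in monotone regression. Our two main theorems hold in finite samples and over the whole parameter space. In exchange, our priors depend on the sample size, the level, and the family of sets, and they are not explicit.

The proofs use classical tools. The proof of Theorem 1 is a complete class argument in the spirit of Wald (1950), applied to the check loss of Koenker and Bassett (1978). It replaces compactness by the maximal element argument of Bishop and Phelps (1961) and Ekeland (1974). The proof of Theorem 2 follows the fixed point idea of Müller and Norets (2016b) and adds a term that controls size.

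**Outline:** Section 2 shows how bet-proofness fails in a simple example. Section 3 contains the general results. Sections 4 and 5 apply them to regression and to the NPIV model. Longer proofs are in the appendix.

**Notation:** $\Phi$ and $\phi$ are the standard normal distribution function and density, $z=\Phi^{-1}(1-\alpha)$, and $a_+=\max\{a,0\}$. The total mass of a measure $\mu$ is $|\mu|$, and $\delta_\theta$ is the point mass at $\theta$. A prior is always a probability measure.

## 2 Illustrative example

Let $Y\sim P_\theta$ with $\theta\in\Theta$. A *bet* against a set $CI(Y)$ is a measurable function $b(Y)\in[0,1]$. Its expected payoff at the odds implied by the nominal level is
$$
W(\theta)=E_\theta\big[b(Y)\big(1\{\theta\notin CI(Y)\}-\alpha\big)\big].
$$
The set is *bet-proof* if no bet has $W(\theta)>0$ for all $\theta\in\Theta$. It is *credible* under a prior $\pi$ if its posterior probability is at least $1-\alpha$ almost surely. A credible set is bet-proof, because conditioning on $Y$ gives $\int W\,d\pi\le0$. Both properties pass to supersets, and to confidence sets for functions of $\theta$ obtained by projection.

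Now let $Y\sim N(\theta,\mathrm{diag}(\sigma_1^2,\sigma_2^2))$ and $\Theta=\{\theta\in\mathbb R^2:\theta_1\le\theta_2\}$. Let $\hat\theta_r$ be the Euclidean projection of $Y$ onto $\Theta$. The FR set is
$$
CI_{FR}=\Big\{\theta\in\Theta:\ \max_{j=1,2}|\hat\theta_{r,j}-\theta_j|/\sigma_j\le c(\theta)\Big\},
$$
where $c(\theta)$ is the $1-\alpha$ quantile of the statistic under $\theta$. Their band is the smallest rectangle that contains $CI_{FR}$. The set always contains $\hat\theta_r$ and has coverage at least $1-\alpha$.

**Proposition 1.** *(a) If $\sigma_1=\sigma_2$, which is the example in Section 2 of FR, then $CI_{FR}$ is not bet-proof.*

*(b) If $\sigma_1\ne\sigma_2$, then the coverage probability of the band conditional on $Y_1-Y_2>M$ converges to zero as $M\to\infty$, uniformly over $\theta\in\Theta$.*

Thus being nonempty is not enough. An obvious repair is to fix a prior and enlarge the set until it is credible. The enlargement is then small on average over the prior, but it can be large at parameter values that the prior neglects. Adding prior mass at those values helps there and may hurt elsewhere. The main step in our argument is to show that this process can be carried out with a finite total mass, until no parameter value is left at which the enlargement is large.

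## 3 General setup

Throughout, $Y$ denotes the entire sample. Its distribution $P_\theta$ has a density $f(y\mid\theta)$ with respect to a fixed $\sigma$-finite measure, written $dy$. The set $\Theta$ incorporates the shape restrictions, and $\theta$ may include infinite dimensional nuisance parameters. For a finite measure $\pi$ on $\Theta$, let $f_\pi(y)=\int f(y\mid\theta)\,\pi(d\theta)$ and let $\Pi(\cdot\mid y)$ be the posterior. Rescaling $\pi$ does not change the posterior.

### 3.1 Assumptions and main result

We describe a nested family of sets by a statistic $S\geq 0$ and write
$$
CI_t(y)=\{\theta\in\Theta:S(\theta,y)\le t\},\qquad t\ge0 .
$$
The set $CI_0$ is the original confidence set, and $S(\theta,y)$ is the enlargement needed to cover $\theta$. For example, $S$ can be the amount by which a test statistic exceeds its critical value, or the distance from a function to a given band.

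**Assumption 1.** For every $\theta\in\Theta$, the function $S(\theta,\cdot)$ is measurable with values in $[0,\infty)$, and
$$
e(\theta)=E_\theta S(\theta,Y)=\int_0^\infty P_\theta(\theta\notin CI_t(Y))\,dt<\infty .
$$

For a countably supported prior $\pi$, define
$$
t_\pi(y)=\inf\{t\ge0:\Pi(CI_t(y)\mid y)\ge1-\alpha\},
$$
with $t_\pi(y)=0$ where the posterior is undefined.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\alpha\in(0,1)$ and $\varepsilon>0$. There is a countably supported prior $\pi$ such that, for every $\theta\in\Theta$, we have $P_\theta(f_\pi(Y)>0)=1$ and*
$$
E_\theta\,t_\pi(Y)\le\frac{e(\theta)}{\alpha}+\varepsilon .\tag{1}
$$
*The set $CI^*(Y)=CI_{t_\pi(Y)}(Y)$ contains $CI_0(Y)$ and is credible under $\pi$. It is therefore bet-proof, and it is nonempty almost surely under every $\theta$.*

*Moreover, let $\pi_0$ be any countably supported prior with $\bar e=\int e\,d\pi_0<\infty$ and $P_\theta(f_{\pi_0}(Y)>0)=1$ for all $\theta$. Then $\pi$ can be chosen such that $\pi\ge\frac{\alpha\varepsilon}{\alpha\varepsilon+\bar e}\,\pi_0$.*

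If $CI_0$ is a valid confidence set, then so is $CI^*$. The last statement shows that $\pi$ can contain a prior of the researcher's choice as a mixture component with an explicit weight.

**Remark 1.** The factor $1/\alpha$ in (1) is nearly the best possible. Let $\Theta=\{0,1\}$ and $\alpha<\beta<1/2$. With probability $1-\alpha/\beta$ the sample reveals $\theta$. Otherwise it consists of a signal, recognizable as noisy, that differs from $\theta$ with probability $\beta$. Let $S$ be the indicator that the reported value differs from $\theta$. Then $CI_0$ has coverage $1-\alpha$ and $e(\theta)=\alpha$. Betting on the noisy samples wins at both parameter values unless $t\ge1$ for one of the two noisy signals. At the parameter value equal to that signal, $E_\theta t(Y)\ge e(\theta)(1-\beta)/\beta$. Letting $\beta\downarrow\alpha$ shows that no constant below $(1-\alpha)/\alpha$ works.

For test inversion the bound has a form that is free of the model.

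**Corollary 1.** *Let $p(\theta,y)\in(0,1]$ be measurable in $y$, with $P_\theta(p(\theta,Y)\le\beta)\le\beta$ for all $\theta$ and $\beta$. For every $\varepsilon>0$ there is a level $\alpha^*(Y)\le\alpha$ such that $\{\theta:p(\theta,Y)\ge\alpha^*(Y)\}$ is credible under some prior and*
$$
\sup_{\theta\in\Theta}E_\theta\log\frac{\alpha}{\alpha^*(Y)}\le1+\varepsilon .
$$

*Proof.* Take $S=(\log(\alpha/p))_+$. Then $e(\theta)\le\int_0^\infty\alpha e^{-t}dt=\alpha$. Set $\alpha^*=\alpha\exp(-t_\pi)$. □

**Remark 2.** By Markov's inequality, the new set lies inside the original set of level $1-\beta$ except with probability $(1+\varepsilon)/\log(\alpha/\beta)$, for any $\beta<\alpha$. This bound depends on neither $\theta$ nor the sample size. Hence any asymptotic upper bound on width that holds in probability at every fixed level also holds for the credible set, with the same constant. The bounds for multiscale bands in Dümbgen (2003) and Datta, Mukherjee, and Sen (2024) are of this type.

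Theorem 1 also shows that a posterior can match the risk of any estimator at every parameter value and in any metric. Hoffmann, Rousseau, and Schmidt-Hieber (2015) construct priors with adaptive concentration rates in particular models.

**Corollary 2.** *Let $h(\theta)$ take values in a metric space with metric $d$. Let $\hat h(Y)$ be an estimator with finite risk $r(\theta)=E_\theta d(\hat h(Y),h(\theta))$. For every $\varepsilon>0$ there is a prior with the following property. Under every $\theta$, the smallest closed ball around $h(\theta)$ with posterior probability at least $1-\alpha$ has expected radius at most $(1+1/\alpha)r(\theta)+\varepsilon$.*

*Proof.* Take $S(\theta,y)=d(\hat h(y),h(\theta))$. The radius is at most $S(\theta,Y)+t_\pi(Y)$. □

### 3.2 Credible sets without enlargement

The set in Theorem 1 owes its coverage to the fact that it contains $CI_0$. We now ask for a prior whose credible set has the right coverage on its own.

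**Assumption 2.** $\Theta$ is a connected, locally compact, separable metric space. For every $y$, the function $f(y\mid\cdot)$ is strictly positive and continuous, and it vanishes at infinity if $\Theta$ is not compact. The statistic $T(\theta,y)\in\mathbb R$ is continuous in $\theta$ and measurable in $y$. The functions $h_1,\dots,h_L:\Theta\to\mathbb R$ are continuous.

The conditions on $\Theta$ and $f$ hold if $Y\sim N(\theta,\Sigma)$ with a known nonsingular $\Sigma$ and $\Theta\subseteq\mathbb R^K$ is closed and convex. Let
$$
q_\pi(\gamma,y)=\inf\{t\in\mathbb R:\Pi(T(\cdot,y)\le t\mid y)\ge1-\gamma\}.
$$
We consider two credible sets. The first is
$$
CS_\pi(y)=\{\theta\in\Theta:T(\theta,y)\le q_\pi(\alpha,y)\},
$$
whose critical value is determined entirely by the posterior. The second, $R_\pi(y)$, consists of all $\theta$ for which each $h_l(\theta)$ lies in the closed interval between its posterior $\alpha/(2L)$ and $1-\alpha/(2L)$ quantiles. It depends on the data only through the posterior. For $L=1$ it corresponds to the usual equal-tailed interval.

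**Theorem 2.** *Suppose Assumption 2 holds and let $0<\eta\le\alpha<1$. Let $\psi:\mathbb R\to[0,\infty)$ be nondecreasing and left-continuous, and suppose that $E_\theta\psi(T(\theta,Y))\le m$ for all $\theta$ and some $m\in(0,\infty)$.*

*(a) There is a prior $\pi$ with full support such that, for every $\theta\in\Theta$,*
$$
P_\theta(\theta\in CS_\pi(Y))\ge1-\alpha-\eta\qquad\text{and}\qquad E_\theta\psi(q_\pi(\alpha,Y))\le\frac{4m}{\eta}.
$$

*(b) Let $\gamma=\alpha/(2L)$. There is a prior $\pi$ with full support such that, for every $\theta\in\Theta$,*
$$
P_\theta(\theta\in R_\pi(Y))\ge1-\alpha-\eta\qquad\text{and}\qquad E_\theta\psi(q_\pi(\gamma,Y))\le\frac{8Lm}{\eta}.
$$
*The $l$th interval defining $R_\pi(y)$ lies between the infimum and the supremum of $h_l$ over $\{\theta:T(\theta,y)\le q_\pi(\gamma,y)\}$.*

To interpret part (a), suppose that $\{\theta:T(\theta,Y)\le c\}$ has coverage at least $1-\eta^2/4$. Taking $\psi(t)=1\{t>c\}$ shows that $CS_\pi$ lies inside this set with probability at least $1-\eta$ under every $\theta$. If $T$ has normal tails, then an exponential $\psi$ shows that the cost of a small $\eta$ grows only like $\sqrt{\log(1/\eta)}$, as in the next section.

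## 4 Conditional mean estimation

### 4.1 General restrictions

Let $Y\sim N(\theta,\Sigma)$ with $\theta\in\Theta\subseteq\mathbb R^K$ and a known nonsingular $\Sigma$. This is the experiment that underlies the large sample approximations of FR. Consider
$$
T(\theta,y)=\sup_j\big\{|a_j'(y-\theta)|-\lambda_j\big\},\qquad a_j'\Sigma a_j=1,\quad\lambda_j\ge0 .
$$
This covers sup-t, Scheffé, and multiscale statistics. Let $c$ satisfy $P_\theta(T(\theta,Y)\le c)\ge1-\alpha$.

**Corollary 3.** *Let $0<\eta\le\alpha\le1/2$ and $\varepsilon>0$.*

*(a) For any nonempty $\Theta$ there is $t(Y)\ge0$ such that $\{\theta\in\Theta:T(\theta,Y)\le c+t(Y)\}$ has coverage at least $1-\alpha$, is credible under some prior, and satisfies*
$$
\sup_{\theta\in\Theta}E_\theta t(Y)\le\phi(z)/\alpha-z+\varepsilon .
$$

*(b) If $\Theta$ is closed and convex, there is a prior such that $CS_\pi$ has coverage at least $1-\alpha-\eta$ and*
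$$
\sup_{\theta\in\Theta} E_\theta(q_\pi(\alpha,Y)-c)_+\le2\sqrt{\log(8/\eta)} .
$$

*(c) If $\Theta$ is closed and convex and $a'\Sigma a=1$, there is a prior whose equal-tailed $1-\alpha$ interval for $a'\theta$ has coverage at least $1-\alpha-\eta$ and expected length at most $4\sqrt{\log(12/\eta)}$ at every $\theta\in\Theta$.*

For $\alpha=0.05$ we have $\phi(z)/\alpha-z<0.42$. None of the bounds depends on $K$, $\Sigma$, or $\Theta$. They are negligible relative to $c$ when the critical value diverges, as it does for sup-t bands with a growing number of independent coordinates.

Default priors do not have these properties. Take $\Sigma=I$, $\Theta=[0,\infty)^K$, and the flat prior. The posterior coordinates are independent truncated normals, with means above $Y_i$ and variances below one. At $\theta=(1,\dots,1)'$, the equal-tailed interval for $\sum_i\theta_i$ therefore has a bias of order $K$ and a length of order at most $\sqrt K$, so its coverage tends to zero.

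### 4.2 Monotone regression

Let $Y_i=\theta_i+\sigma Z_i$ for $i=1,\dots,n$, where the $Z_i$ are independent standard normal, $\sigma$ is known, and $\Theta=\{\theta:\theta_1\le\dots\le\theta_n\}$. A dyadic block is a set $\{(l-1)k+1,\dots,lk\}\subseteq\{1,\dots,n\}$ in which $k$ is a power of two. We use a simplified version of the statistic of Dümbgen and Spokoiny (2001),
$$
T(\theta,y)=\max_{I\text{ dyadic}}\left\{\frac{|\sum_{i\in I}(y_i-\theta_i)|}{\sigma\sqrt{|I|}}-2\sqrt{\log(n/|I|)}\right\}.
$$
The band associated with a subset of $\Theta$ consists of its coordinatewise infima and suprema. Both bounds are nondecreasing in $i$. For a positive sequence $r=(r_k)$, define
$$
\omega_i(\theta,r)=\min_{1\le k\le n-i+1}\{\theta_{i+k-1}-\theta_i+r_k\}+\min_{1\le k\le i}\{\theta_i-\theta_{i-k+1}+r_k\}.
$$

**Theorem 3.** *Let $0<\eta\le\alpha\le1/4$. Each of the following bands is credible under some prior on $\Theta$.*

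1. *The band of a set $\{\theta\in\Theta:T\le c+t(Y)\}$, where $c=\sqrt{2\log(2/\alpha)}$ and $t(Y)$ is suitably chosen. Its coverage is at least $1-\alpha$. Put $\tau=c+1$.*
2. *The band of $CS_\pi$ for a suitable $\pi$. Its coverage is at least $1-\alpha-\eta$. Put $\tau=2\sqrt{\log(15/\eta)}$.*
3. *The band of pointwise posterior $\alpha/(2n)$ and $1-\alpha/(2n)$ quantiles for a suitable $\pi$. Its coverage is at least $1-\alpha-\eta$. Put $\tau=2\sqrt{\log(27n/\eta)}$.*

*For every $\theta\in\Theta$ and every $i$, the expected width of each band at $i$ is at most $\omega_i(\theta,r)$ with*
$$
r_k=\frac{4\sigma}{\sqrt k}\Big(2\sqrt{\log(4n/k)}+\tau\Big).
$$
*Conversely, every interval for $\theta_i$ with coverage at least $1-\alpha$ on $\Theta$ has expected length at least $\frac14(\Phi(z-1)-\alpha)\,\omega_i(\theta,r^0)$ at every $\theta$, where $r^0_k=\sigma/\sqrt k$.*

The lower bound is a discrete form of the benchmark of Cai, Low, and Xia (2013), and its constant is positive for $\alpha\le1/4$. For fixed $\alpha$ and $\eta$, all three bands are within a factor of order $\sqrt{\log n}$ of it at every monotone function.

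Now let $\theta_i=g(i/n)$, with $i/n$ in a compact subinterval of $(0,1)$. If $g$ is Hölder continuous with exponent $s\le1$, then taking $k$ of order $n(\log n/n)^{1/(2s+1)}$ gives a width of order $(\log n/n)^{s/(2s+1)}$. If $g$ is constant, then taking $k$ proportional to $n$ gives a width of order $n^{-1/2}$ for the first two bands. The priors do not depend on $g$ or $s$.

## 5 Instrumental variables estimation

In the NPIV model the available confidence sets are valid only asymptotically. Theorem 1 still delivers exact bet-proofness, because it allows the parameter to be the entire distribution of the data.

For each $n$, let $\mathcal P_n$ be a dominated class of distributions of the sample, and let $h(P)$ be the object of interest. For $\beta\in(0,\alpha]$, let $C_n(\beta)$ be a set that grows as $\beta$ decreases. Suppose that the events $\{h\in C_n(\beta)\}$ are measurable and that
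$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\big(h(P)\notin C_n(\beta)\big)\le\beta\qquad\text{for every }\beta\in(0,\alpha].\tag{2}
$$

**Theorem 4.** *Under these conditions there are sets $C_n^*\supseteq C_n(\alpha)$ that are $1-\alpha$ credible under a prior on $\mathcal P_n$, and hence bet-proof, for every $n$. For every $\beta<\alpha$ they satisfy, in outer probability,*
$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\big(C_n^*\not\subseteq C_n(\beta)\big)\le\frac1{\log(\alpha/\beta)} .
$$

The first conclusion of Theorem 5 in FR is (2) for the vector of series coefficients in the NPIV model with a closed convex restriction, under the moment, approximation, and rate conditions stated there. The sets are their test inversion sets with critical value $c_{1-\beta,n}+\varepsilon_n$. Theorem 4 therefore applies to any dominated subclass of their model, such as the distributions with a Lebesgue density. The sets $C_n^*$ are uniformly asymptotically valid, contain the restricted estimator, and retain any rate of convergence that the FR sets have at every fixed level.

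## 6 Conclusion

Bet-proofness can fail for existing bands under shape restrictions, but it does not conflict with their width gains. In a dominated model, any nested family of confidence sets with integrable tails can be made credible at a cost that is bounded at every parameter value. Under Assumption 2, a credible set can achieve nearly nominal coverage on its own, with a similar bound on its size.

Several questions remain. We prove that the priors exist, but we do not give an efficient way of computing them. Our size bounds hold in expectation or with high probability, and not for every sample. Finally, we do not know whether the dependence on $\eta$ in Theorem 2 is optimal.

## A Proof of Proposition 1

*Part (a).* Normalize $\sigma_1=\sigma_2=1$. Let $U=(Y_1+Y_2)/\sqrt2$ and $V=(Y_2-Y_1)/\sqrt2$. These are independent normals with unit variance and means $u\in\mathbb R$ and $\delta\ge0$. In these coordinates the restricted estimator is $(U,V_+)$, and the true parameter is covered if and only if
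$$
|U-u|+|V_+-\delta|\le k(\delta).
$$
Here $k(\delta)$ is the $1-\alpha$ quantile of $D_\delta=|Z_1|+|\max\{Z_2,-\delta\}|$, with $Z_1,Z_2$ independent standard normal. The variable $D_\delta$ is continuously distributed, so coverage is exactly $1-\alpha$ and constant bets have payoff zero.

The function $k$ is nondecreasing, 1-Lipschitz, and bounded by some $\bar k$. For $\delta'>\delta$ we have $D_{\delta'}\le D_\delta+\delta'-\delta$, and $D_{\delta'}=D_\delta$ on $\{Z_2>0\}$. Hence $P(D_{\delta'}\le k(\delta)+\delta'-\delta)>1-\alpha$, which shows that $k(\delta)-\delta$ is strictly decreasing. Also $k(0)>\Phi^{-1}(1-\alpha/2)$.

Given any value $V\le0$, the conditional noncoverage probability is $N(\delta)=P(|Z_1|>k(\delta)-\delta)$. By the previous paragraph, there is $\delta^*>0$ such that $N(\delta)<\alpha$ for $\delta<\delta^*$ and $N(\delta)>\alpha$ for $\delta>\delta^*$. Let $\kappa=\Phi(-1-\delta^*)/\Phi(-\delta^*)$ and
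$$
b_0=1+\kappa1\{V\le0\}-1\{V\le-1\}\in[0,2].
$$
Its expected payoff is
$$
W_0(\delta)=(N(\delta)-\alpha)\,\Phi(-\delta)\left[\kappa-\frac{\Phi(-1-\delta)}{\Phi(-\delta)}\right].
$$
The ratio is strictly decreasing in $\delta$ because $\Phi$ is strictly log-concave. Thus $W_0$ is continuous, nonnegative, and positive for $\delta\ne\delta^*$.

Finally, let $a=\delta^*+\bar k+1$ and $b_1=1\{a\le V\le a+1\}$. If $\delta<\delta^*+1$ or $\delta>a+1+\bar k$, the set misses whenever $b_1=1$, so $b_1$ has a positive payoff. On the remaining compact interval, $W_0$ is bounded away from zero and the payoff of $b_1$ is at least $-\alpha$. Hence $(b_0+\tau b_1)/2$ is a bet that wins at every $\delta$ when $\tau>0$ is small enough.

*Part (b).* Let $Z=Y-\theta$. Since $\|\hat\theta_r-\theta\|\le\|Z\|$, the critical values are bounded by some $\bar c$. The projection preserves the sum of the coordinates, so coverage by the band implies $|Z_1+Z_2|\le\bar c(\sigma_1+\sigma_2)$. Write $Z_1+Z_2=\rho(Z_1-Z_2)+\xi$, where $\rho=(\sigma_1^2-\sigma_2^2)/(\sigma_1^2+\sigma_2^2)\ne0$ and $\xi$ is independent of $Z_1-Z_2$. On the conditioning event, $Z_1-Z_2>M$. The conditional coverage is therefore at most $P(|\xi|\ge|\rho|M-\bar c(\sigma_1+\sigma_2))$, which does not depend on $\theta$ and tends to zero. □

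## B Proof of Theorem 1

By Halmos and Savage (1949), a dominated family contains a countable subfamily with the same null sets. Giving its members positive weights that decrease fast enough yields a prior $\pi_0$ as in the last part of the theorem. It therefore suffices to prove the theorem for a given such $\pi_0$.

*Step 1: a functional of the prior.* Let $\mathcal M$ be the set of finite, countably supported, nonnegative measures on $\Theta$. For a bounded measurable function $s\ge0$ on the sample space, define
$$
R(\theta,s)=E_\theta\left[s(Y)-\frac{\min\{S(\theta,Y),s(Y)\}}{\alpha}\right],\qquad R(\mu,s)=\int R(\theta,s)\,\mu(d\theta),
$$
and let $B(\mu)=\inf_sR(\mu,s)$. We have
$$
R(\theta,s)\ge E_\theta s(Y)-e(\theta)/\alpha\qquad\text{and}\qquad|R(\theta,s)|\le\sup_y s(y)/\alpha.\tag{3}
$$
Taking $s=0$ gives $B\le0$, and (3) gives $B(\pi_0)\ge-\bar e/\alpha$. By the second inequality in (3), each $R(\cdot,s)$ is continuous in total variation. Hence $B$ is upper semicontinuous in total variation.

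*Step 2: a maximal measure.* On $\{\mu\in\mathcal M:B(\mu)>-\infty\}$, write $\mu\preceq\nu$ if
$$
\nu\ge\mu\qquad\text{and}\qquad B(\nu)-B(\mu)\ge\varepsilon(|\nu|-|\mu|).
$$
This relation is reflexive and transitive. Since $B\le0$, every $\nu\succeq\pi_0$ satisfies
$$
|\nu|\le1+\bar e/(\alpha\varepsilon).\tag{4}
$$
Let $\mu_0=\pi_0$. Given $\mu_k$, put $a_k=\sup\{|\nu|-|\mu_k|:\nu\succeq\mu_k\}$, and choose $\mu_{k+1}\succeq\mu_k$ with $|\mu_{k+1}|-|\mu_k|\ge a_k/2$. By (4), $a_k\to0$ and $\mu_k$ increases to some $\mu\in\mathcal M$ in total variation. Upper semicontinuity gives $\mu\succeq\mu_k$ for all $k$. If $\nu\succeq\mu$, then $\nu\succeq\mu_k$ and $|\nu|-|\mu|\le a_k$ for all $k$, so $\nu=\mu$. Consequently
$$
B(\mu+u\delta_\theta)<B(\mu)+\varepsilon u\qquad\text{for all }\theta\in\Theta\text{ and }u>0.\tag{5}
$$
Set $\pi=\mu/|\mu|$. Since $\mu\ge\pi_0$, inequality (4) gives the claimed lower bound on $\pi$. It also follows that every $P_\theta$ is absolutely continuous with respect to $f_\mu(y)\,dy$.

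*Step 3: the minimizers at $\mu$.* For $y$ with $0<f_\mu(y)<\infty$, let
$$
r_y(s)=s-\frac1\alpha\int_0^s\Pi(S(\cdot,y)>v\mid y)\,dv .
$$
Then $R(\mu,s)=\int r_y(s(y))f_\mu(y)\,dy$. The right derivative of $r_y$ is $1-\Pi(S(\cdot,y)>s\mid y)/\alpha$. Thus $r_y$ is strictly decreasing on $[0,t_\pi(y)]$ and nondecreasing afterwards. The value $t_\pi(y)$ is finite because $S$ is finite. Taking $s=\min\{t_\pi,N\}$ and using monotone convergence as $N\to\infty$ gives
$$
B(\mu)=\int r_y(t_\pi(y))f_\mu(y)\,dy>-\infty.\tag{6}
$$

*Step 4: the bound at each $\theta$.* Fix $\theta$. By (5), for each $u>0$ there is a bounded $s_u\ge0$ with
$$
R(\mu,s_u)+uR(\theta,s_u)<B(\mu)+\varepsilon u .
$$
Because $R(\mu,s_u)\ge B(\mu)$, we get $R(\theta,s_u)<\varepsilon$. By (3),
$$
E_\theta s_u(Y)<e(\theta)/\alpha+\varepsilon.\tag{7}
$$
Because $R(\theta,s_u)\ge-e(\theta)/\alpha$, we also get $R(\mu,s_u)-B(\mu)<u(\varepsilon+e(\theta)/\alpha)$. By (6), the nonnegative function $r_y(s_u(y))-r_y(t_\pi(y))$ therefore tends to zero in $L^1(f_\mu\,dy)$ as $u\to0$. It tends to zero almost everywhere along some sequence $u_k\to0$.

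Since $r_y$ is strictly decreasing on $[0,t_\pi(y)]$, it follows that $\liminf_k s_{u_k}(y)\ge t_\pi(y)$ almost everywhere with respect to $f_\mu\,dy$, and hence $P_\theta$-almost surely. Fatou's lemma and (7) now give (1).

Finally, the infimum that defines $t_\pi$ is attained, because distribution functions are right-continuous. Hence $CI^*$ has posterior probability at least $1-\alpha$. □

## C Proof of Theorem 2

We treat both parts together. In part (a) let $C_\pi=CS_\pi$ and $\gamma=\alpha$. In part (b) let $C_\pi=R_\pi$ and $\gamma=\alpha/(2L)$. By Assumption 2, $f$ and $T$ are jointly measurable.

Fix a prior $\pi_0$ with full support and let $w=\eta/(2\alpha+\eta)$. Let $\mathcal V$ be the set of Borel measures on $\Theta$ with mass at most one. Give it the topology of convergence against continuous functions that vanish at infinity. It is compact and metrizable by the Banach–Alaoglu theorem. For $\nu\in\mathcal V$, put $\pi_\nu=\nu+w\pi_0$.

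*Step 1: continuity.* Every posterior based on some $\pi_\nu$ has full support, because $f>0$. As $\Theta$ is connected, the posterior distribution of any continuous real function of $\theta$ has an interval as its support. Its quantiles at levels in $(0,1)$ are therefore unique.

Suppose that $\nu_k\to\nu$. For each $y$ and each bounded continuous $g$, the product $g(\cdot)f(y\mid\cdot)$ vanishes at infinity. Hence the posteriors converge weakly, and so the posterior quantiles of $T(\cdot,y)$ and of each $h_l$ converge. The set $C_\pi(y)$ is defined by weak inequalities in these quantiles, and $\psi$ is lower semicontinuous. By Fatou's lemma, for every $\theta$ the functions
$$
N(\nu,\theta)=P_\theta(\theta\notin C_{\pi_\nu}(Y))\qquad\text{and}\qquad\Psi(\nu,\theta)=E_\theta\psi(q_{\pi_\nu}(\gamma,Y))
$$
are lower semicontinuous in $\nu$.

*Step 2: averages under the prior.* Since $C_{\pi_\nu}$ is credible, $\int N(\nu,\theta)\,\pi_\nu(d\theta)\le\alpha|\pi_\nu|$. The event $\{T(\cdot,y)\ge q_{\pi_\nu}(\gamma,y)\}$ has posterior probability at least $\gamma$, so
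$$
\gamma\,\psi(q_{\pi_\nu}(\gamma,y))\le\int\psi(T(\theta,y))\,\Pi(d\theta\mid y).
$$
Integrating against $f_{\pi_\nu}(y)\,dy$ gives $\int\Psi(\nu,\theta)\,\pi_\nu(d\theta)\le(m/\gamma)|\pi_\nu|$. Define
$$
F(\nu,\theta)=N(\nu,\theta)+\frac{\gamma\eta}{2m}\Psi(\nu,\theta)-\alpha-\frac\eta2 .
$$
Then $\int F(\nu,\theta)\,\pi_\nu(d\theta)\le0$ and $F\ge-\alpha-\eta/2$. It follows that
$$
\int F(\nu,\theta)\,\nu(d\theta)\le w(\alpha+\eta/2)=\eta/2.\tag{8}
$$

*Step 3: a common solution.* By Step 1, the sets $A_\theta=\{\nu\in\mathcal V:F(\nu,\theta)\le\eta/2\}$ are closed. Take $\theta_1,\dots,\theta_J\in\Theta$. For $x$ in the unit simplex of $\mathbb R^J$, let $\nu_x=\sum_jx_j\delta_{\theta_j}$. By (8), there is some $j$ with $x_j>0$ and $\nu_x\in A_{\theta_j}$.

The lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) states that $J$ closed subsets of the simplex have a common point if every $x$ belongs to the $j$th subset for some $j$ with $x_j>0$. Applied to the sets $\{x:\nu_x\in A_{\theta_j}\}$, it shows that $A_{\theta_1},\dots,A_{\theta_J}$ intersect. Since $\mathcal V$ is compact, some $\nu$ belongs to every $A_\theta$.

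Let $\pi=\pi_\nu/|\pi_\nu|$. For every $\theta$,
$$
N(\nu,\theta)+\frac{\gamma\eta}{2m}\Psi(\nu,\theta)\le\alpha+\eta .
$$
Both terms are nonnegative. Hence $N\le\alpha+\eta$ and $\Psi\le2m(\alpha+\eta)/(\gamma\eta)\le4m\alpha/(\gamma\eta)$, which gives the bounds in (a) and (b).

For the last claim in (b), the set $\{\theta:T(\theta,y)\le q_\pi(\gamma,y)\}$ has posterior probability at least $1-\gamma$. Hence the posterior $1-\gamma$ quantiles of $h_l$ and of $-h_l$ are at most their suprema over this set. By uniqueness, the second of these quantiles is minus the $\gamma$ quantile of $h_l$. □

## D Proofs of the results in Sections 4 and 5

*Proof of Corollary 3.* The statistic $T$ is a 1-Lipschitz function of $\Sigma^{-1/2}(Y-\theta)$. The Gaussian isoperimetric inequality (Borell 1975) therefore gives
$$
P_\theta(T>c+t)\le1-\Phi(z+t)\qquad\text{for }t\ge0 .
$$
For (a), apply Theorem 1 with $S=(T-c)_+$, and note that $\int_0^\infty(1-\Phi(z+t))\,dt=\phi(z)-\alpha z$.

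For (b), take $\psi(t)=\exp((t-c)_+^2/4)$. Since $z\ge0$, the tail above is at most $e^{-t^2/2}$, so we can take $m=1+\int_0^\infty(t/2)e^{-t^2/4}dt=2$. The claim follows from Theorem 2(a) and Jensen's inequality.

For (c), take $L=1$, $h_1(\theta)=a'\theta$, $T=|a'(y-\theta)|$, and $\psi(t)=\exp(t_+^2/4)$, so that $m=\sqrt2$. By Theorem 2(b), the interval has length at most $2q_\pi(\alpha/2,Y)$, and $E_\theta\psi(q_\pi(\alpha/2,Y))\le8\sqrt2/\eta\le12/\eta$. Apply Jensen's inequality again. □

*Proof of Theorem 3.* There are at most $n/k$ dyadic blocks of length $k$. A union bound gives, for $t\ge0$,
$$
P_\theta(T(\theta,Y)>t)\le\sum_{k=2^j\le n}\frac nk\Big(\frac kn\Big)^2e^{-t^2/2}\le2e^{-t^2/2}.\tag{9}
$$

We first bound the width for a given critical value. Suppose that $\theta,\theta'\in\Theta$ both satisfy $T(\cdot,y)\le t$ for some $t\ge0$. Any $k$ consecutive indices contain a dyadic block $I$ with $|I|>k/4$. Choose such a block in $\{i,\dots,i+k-1\}$. By monotonicity and the definition of $T$,
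$$
\theta_i'\le\frac1{|I|}\sum_{j\in I}\theta_j'\le\theta_{i+k-1}+\frac{4\sigma}{\sqrt k}\Big(2\sqrt{\log(4n/k)}+t\Big).
$$
A symmetric bound holds from below. Thus the band of $\{\theta'\in\Theta:T(\theta',y)\le t\}$ has width at most $\omega_i(\theta,r)$ at $i$, with $t$ in place of $\tau$. This bound is increasing and concave in $t$.

Each of the three bands lies inside the band of $\{\theta'\in\Theta:T(\theta',Y)\le q\}$ for a random $q$. It therefore suffices to show that $\bar t=\max\{q,T(\theta,Y),0\}$ satisfies $E_\theta\bar t\le\tau$.

For the first band, apply Theorem 1 with $S=(T-c)_+$ and put $q=c+t_\pi(Y)$. By (9), coverage is at least $1-\alpha$ and $e(\theta)\le\alpha/c$. Hence $E_\theta\bar t\le c+(1+\alpha)/c+\varepsilon$. This is at most $c+1$ for small $\varepsilon$, because $c>2$.

For the other two bands, take $\psi(t)=\exp(t_+^2/4)$. By (9) we can take $m=3$. Theorem 2(a) gives $E_\theta\psi(\bar t)\le12/\eta+3\le15/\eta$. Theorem 2(b), with $L=n$ and $h_i(\theta)=\theta_i$, gives $E_\theta\psi(\bar t)\le24n/\eta+3\le27n/\eta$. Jensen's inequality yields the stated values of $\tau$.

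For the lower bound, let $\Delta$ be the first minimum in $\omega_i(\theta,r^0)$. Define $\theta'\in\Theta$ by $\theta_j'=\max\{\theta_j,\theta_i+\Delta/2\}$ for $j\ge i$ and $\theta_j'=\theta_j$ for $j<i$. Let $k\ge1$ be the number of coordinates that change. Then
$$
\Delta\le\theta_{i+k-1}-\theta_i+\sigma/\sqrt k<\Delta/2+\sigma/\sqrt k ,
$$
so $\|\theta'-\theta\|\le\sqrt k\,\Delta/2<\sigma$. By the Neyman–Pearson lemma, a valid interval contains $\theta_i'$ with $P_\theta$-probability at least $\Phi(z-1)$. It then contains both $\theta_i$ and $\theta_i'$ with probability at least $\Phi(z-1)-\alpha$, so its expected length is at least $(\Phi(z-1)-\alpha)\Delta/2$. The same argument applies to the second minimum. Averaging the two bounds proves the claim. □

*Proof of Theorem 4.* Let $u_n(t)=\sup_{P\in\mathcal P_n}P(h(P)\notin C_n(\alpha e^{-t}))$. By (2) and the reverse Fatou lemma, $\limsup_n\int_0^{\bar t}u_n(t)\,dt\le\alpha$ for every fixed $\bar t$. Hence there is a sequence $\bar t_n\to\infty$ with $\int_0^{\bar t_n}u_n(t)\,dt\le\alpha+o(1)$. Define
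$$
S_n(h,y)=\min\big\{\bar t_n,\ \inf\{t\ge0:h\in C_n(\alpha e^{-t})\}\big\}.
$$
This is measurable in $y$ because the sets are nested, and $E_PS_n(h(P),Y)\le\alpha+o(1)$ uniformly over $P\in\mathcal P_n$.

Apply Theorem 1 with $\Theta=\mathcal P_n$ and $\varepsilon=1/n$, and let $C_n^*=\{h:S_n(h,Y)\le t_\pi(Y)\}$. This set is credible and contains $C_n(\alpha)$, and $\sup_PE_Pt_\pi(Y)\le1+o(1)$. If $t_\pi(Y)<\log(\alpha/\beta)<\bar t_n$, then $C_n^*\subseteq C_n(\beta)$. Markov's inequality completes the proof. □
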